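# A 9/8-Competitive Policy for Minimizing Age of Information Plus Transmission Cost under Renewal Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node generates updates with i.i.d. positive inter-generation times of finite variance, and can deliver an update to a monitor instantly at a fixed cost. It seeks to minimize the long-run average of the age of information (AoI) plus the transmission cost. Saurav and Vaze found the optimal causal policy for Poisson arrivals. For general distributions they proved a competitive ratio of max{2, 1 + variance/mean²}, comparing long-run average costs with those of the offline optimum. We show that a deterministic threshold policy has competitive ratio at most 9/8 for every such distribution, and that its threshold can be learned when the distribution is unknown. No policy that transmits or discards each update on arrival can guarantee a ratio of 1.1, and no causal policy can guarantee less than 345/329. We also characterize an optimal causal policy for every such distribution. The threshold policy is optimal for all transmission costs exactly when the distribution is new better than used in expectation. For Poisson arrivals, we lower the bound on its ratio from √2 to 1.048.

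## I. Introduction

Monitoring and control applications depend on recent measurements. The standard measure of recency is the *age of information* (AoI) [3], the time elapsed since the freshest delivered update was generated. Every delivery consumes energy, so a node has to weigh the age at the monitor against the cost of reducing it.

We study this tradeoff in the model of Saurav and Vaze [1], where updates are generated by a renewal process that the node does not control. We ask two questions. What is the best causal policy? How much does it lose against a scheduler that knows all generation times in advance?

### A. Related Work

*1) Stochastic Arrival Model:* For Poisson arrivals, [1, Theorems 3 and 4] gives an optimal threshold policy and bounds its competitive ratio by $\sqrt2$. For a general inter-generation time $X$, [1, Theorem 5] shows that transmitting each update with a suitable fixed probability has ratio at most
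$$\max\{2,\;1+\mathrm{Var}(X)/\mathbb E[X]^2\}. \tag{1}$$
The optimal policy for general $X$ is left open there. The sequel [2] allows several sources and transmission delays, and its bounds also grow with the variance. Threshold policies are known to be optimal for Bernoulli arrivals [4], and threshold-type waiting rules arise when updates are generated at will [5].

Our problem is also related to stochastic clearing systems [6]. Equations like (5) below, which fix a level through an integrated renewal function, are classical for clearing and $(s,S)$ inventory models, and we claim no novelty for their form. For TCP acknowledgment with Poisson requests, comparison with the offline optimum was studied in [7], and the best ratio, about 1.409, was determined in [8]. The cost there differs from ours.

*2) Arbitrary Arrival Model:* When transmission opportunities in slotted time are chosen adversarially, a randomized policy has ratio tending to $e/(e-1)\approx1.582$ for large transmission cost [9], and a deterministic policy has ratio 3 [10]. These works use a connection with TCP acknowledgment, whose optimal randomized ratio is $e/(e-1)$ [11]. A distribution-free constant is thus to be expected. Our point is that for renewal arrivals the constant is close to 1.

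### B. Our Contributions

All results assume i.i.d. positive inter-generation times with finite variance and instantaneous delivery. Ratios compare long-run average costs.

- We characterize an optimal causal policy for every distribution (Theorem 1). A plain threshold policy is optimal for all costs if and only if the distribution is new better than used in expectation (Theorem 2). This class contains the exponential, uniform and Rayleigh distributions.
- Our main result replaces (1) by **9/8** for every distribution (Theorem 3). The same ratio is achievable without knowing the distribution (Corollary 1). For Poisson arrivals the ratio is below 1.048 (Theorem 4).
- Using two-point distributions, we prove a lower bound of 1.1 for policies that decide on arrival, a class containing both policies of [1]. For all causal policies we prove a lower bound of $345/329>1.0486$ (Theorem 5). We do not determine the exact worst-case constants.

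## II. System Model

Packet $i$ is generated at time $t_i=X_1+\dots+X_i$, with $t_0=0$. The *gaps* $X_i$ are i.i.d. copies of $X\sim\mathcal D$, where $X>0$ and $\mathbb E[X^2]<\infty$. The node may store packets, and a transmitted packet is received at once. The age is $\Delta(t)=t-\lambda(t)$, where $\lambda(t)$ is the latest generation time among received packets and $\lambda(0)=0$. Each transmission costs $K>0$, which is written $\rho c$ in [1]. Put
$$\mu=\mathbb E[X],\qquad m=\frac{\mathbb E[X^2]}{2\mu},\qquad \tau=\sqrt{2K}.$$

Let $J_n^\pi$ be $\int_0^{t_n}\Delta(t)\,dt$ plus $K$ times the number of transmissions of policy $\pi$ in $[0,t_n)$. Define
$$\Gamma_\pi=\limsup_{n\to\infty}\frac{\mathbb E[J_n^\pi]}{n\mu},\qquad \Gamma_{OFF}=\liminf_{n\to\infty}\frac{\mathbb E[\min J_n]}{n\mu},\qquad CR_\pi=\frac{\Gamma_\pi}{\Gamma_{OFF}},$$
where the minimum is over all schedules for the realized generation times. As in the proofs of [1] and the definition in [2], $CR_\pi$ compares averages under $\mathcal D$. It is not a worst case over individual sequences.

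Let $\Pi$ be the set of causal, possibly randomized, policies. Let $\Pi_{NB}\subset\Pi$ consist of those that transmit each packet on arrival or never.

**Definition 1.** The $i$th *frame* is $[t_i,t_{i+1})$. Its *backlog* $a_i$ is the age just before $t_i$, with $a_0=0$. A *cycle* is the interval between the generation times of two consecutively transmitted packets.

Sending an older packet in place of the newest one never helps, and neither does sending a packet twice. So in frame $i$ a causal policy chooses a *delay* $\delta_i\in[0,\infty]$, independently of $X_{i+1}$, and sends packet $i$ at time $t_i+\delta_i$ if $X_{i+1}>\delta_i$. The class $\Pi_{NB}$ uses only the delays $0$ and $\infty$. With $X=X_{i+1}$, the frame costs
$$X^2/2+a_i\min\{X,\delta_i\}+K\mathbf 1\{X>\delta_i\}. \tag{2}$$
The next backlog is $X$ if $X>\delta_i$, and $a_i+X$ otherwise.

## III. Optimal Causal Policy

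We first apply the standard relative-value argument of average-cost control. For a bounded measurable function $w$ on $[0,\infty)$, define
$$B_w(a,\delta)=a\,\mathbb E[\min\{X,\delta\}]+K\,\mathbb P(X>\delta)+\mathbb E\big[w(a+X)-w(X);\,X\le\delta\big].$$

**Lemma 1.** Every causal policy satisfies
$$\Gamma_\pi=m+\frac{\mathbb E[w(X)]}{\mu}+\limsup_{n\to\infty}\frac1{n\mu}\sum_{i<n}\mathbb E\big[B_w(a_i,\delta_i)-w(a_i)\big]. \tag{3}$$

*Proof.* Given the past and $\delta_i$, the sum of (2) and $w(a_{i+1})$ has mean $\mu m+\mathbb E[w(X)]+B_w(a_i,\delta_i)$. Sum over $i<n$ and use the boundedness of $w$. ∎

**Theorem 1.** For every $\mathcal D$ and $K$, there is a concave nondecreasing function $w:[0,\infty)\to[0,K]$ with $w(0)=0$ and
$$w(a)=\min_{\delta\in[0,\infty]}B_w(a,\delta)\qquad\text{for all }a\ge0.$$
The smallest minimizer $\delta^*(a)$ is nonincreasing in $a$. The policy $\delta_i=\delta^*(a_i)$ is optimal in $\Pi$, and its cost is $m+\mathbb E[w(X)]/\mu$.

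*Proof.* See Appendix A. ∎

Thus the node holds each packet for a time that decreases with the backlog, and sends it if nothing newer has appeared. We next identify when this holding is unnecessary.

### A. A Threshold Policy for Packet Transmission

For real $s$, let
$$v(s)=\mu\sum_{n\ge0}\mathbb E[(s-t_n)_+].$$
This function is finite and convex, vanishes for $s\le0$, and increases strictly to infinity for $s>0$. Conditioning on $X_1$ gives
$$v(s)-\mathbb E[v(s-X)]=\mu s_+. \tag{4}$$
Define $h>0$ by
$$v(h)=K. \tag{5}$$

> **Algorithm 1: Threshold policy $\pi_h$.**
> When a packet is generated, transmit it immediately if the current age is at least $h$. Otherwise discard it.

**Definition 2** ([12])**.** $\mathcal D$ is *new better than used in expectation* (NBUE) if $\mathbb E[(X-\delta)_+]\le\mu\,\mathbb P(X>\delta)$ for all $\delta\ge0$.

**Theorem 2.**

1. For every $\mathcal D$ and $K$, the policy $\pi_h$ is optimal in $\Pi_{NB}$, and $\Gamma_{\pi_h}=m+h$.
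2. The policy $\pi_h$ is optimal in $\Pi$ for every $K>0$ if and only if $\mathcal D$ is NBUE.

*Proof.* Take $w(a)=K-v(h-a)$. This function is concave and nondecreasing, with $w(0)=0$ and $w=K$ on $[h,\infty)$. By (4), $\mathbb E[w(a+X)]=w(a)+\mu(h-a)_+$. In particular $\mathbb E[w(X)]=\mu h$. Hence
$$B_w(a,0)-w(a)=v(h-a),\qquad B_w(a,\infty)-w(a)=\mu(a-h)_+. \tag{6}$$
Both quantities are nonnegative, and $\pi_h$ always picks a delay for which the corresponding quantity vanishes. Part 1 follows from Lemma 1.

Suppose that $\mathcal D$ is NBUE. Fix $\delta$ and put $F=\mathbb P(X\le\delta)$. Definition 2 says that $\mathbb E[\min\{X,\delta\}]\ge\mu F$. The function $f(x)=w(a+x)-w(x)$ is nonincreasing by concavity, so Chebyshev's association inequality gives $\mathbb E[f(X);X\le\delta]\ge F\,\mathbb E[f(X)]$. Therefore
$$B_w(a,\delta)\ge(1-F)\,B_w(a,0)+F\,B_w(a,\infty)\ge w(a).$$
By Lemma 1, no causal policy costs less than $m+h$. The converse is proved in Appendix B. ∎

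For exponential gaps, $v(s)=\mu s+s^2/2$. Then $h=\sqrt{\mu^2+2K}-\mu$, which is the threshold found in [1].

## IV. Competitive Ratio for a General Distribution

We begin with a lower bound on the offline cost that accounts for long gaps. Let
$$\psi(x)=\tau x+\tfrac12(x-\tau)_+^2 .$$

**Lemma 2.** On every sample path, every schedule has $J_n\ge\sum_{i=1}^n\psi(X_i)-K$. Consequently,
$$\Gamma_{OFF}\ge L:=\frac{\mathbb E[\psi(X)]}{\mu}=\tau+\frac{\mathbb E[(X-\tau)_+^2]}{2\mu}.$$

*Proof.* Cut $[0,t_n)$ at the generation times of the transmitted packets. Within each piece, the age is at least the time elapsed since the piece began. Every piece but the first accounts for a transmission. So if the pieces have lengths $T_j$, then
$$J_n+K\ge\sum_j\big(K+T_j^2/2\big)=\sum_j\Big(\tau T_j+\tfrac12(T_j-\tau)^2\Big)\ge\sum_j\psi(T_j).$$
The function $\psi$ is convex with $\psi(0)=0$, hence superadditive. Since each $T_j$ is a sum of gaps, the claim follows. ∎

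To compare $m+h$ with $L$, we need an upper bound on $h$. The threshold depends on all convolution powers of $\mathcal D$, but the next lemma reduces this dependence to one auxiliary number $z$.

Let $\nu(dx)=x\,\mathcal D(dx)/\mu$ be the length-biased distribution of a gap. For $x,z>0$, define
$$k_z(x)=\frac{z^2-(z-x)_+^2}{2xz},\qquad j_z(x)=\frac{z^3-(z-x)_+^3}{2xz}.$$

**Lemma 3.** Let $K=1/2$. There is $z\in(0,h]$ such that
$$h^2\le\int k_z\,d\nu\qquad\text{and}\qquad h^3\ge\int j_z\,d\nu. \tag{7}$$
In particular, $h\le1$.

*Proof.* Define a random variable $Z\in(0,h]$ by
$$\mathbb E[f(Z)]=2\mu\sum_{n\ge0}\mathbb E\big[(h-t_n)f(h-t_n);\,t_n<h\big].$$
This is a probability law because $2v(h)=1$. For $y\ge0$, it satisfies $2v(h-y)=\mathbb E[(Z-y)_+/Z]$. So (4) at $s=h-y$ becomes
$$2(h-y)=\int\mathbb E\left[\frac{(Z-y)_+-(Z-y-x)_+}{xZ}\right]\nu(dx),\qquad 0\le y\le h.$$
Integrate over $y\in[0,h]$, once with weight $1$ and once with weight $3y$. This gives
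$$h^2=\int\mathbb E[k_Z(x)]\,\nu(dx),\qquad h^3=\int\mathbb E[j_Z(x)]\,\nu(dx).$$

Now fix $x$. The derivative $\partial_zk_z(x)$ equals $1/(2x)$ for $z\le x$ and $x/(2z^2)$ for $z\ge x$, so $k_z(x)$ is concave in $z$. The derivative $\partial_zj_z(x)$ equals $z/x$ for $z\le x$ and $(3-x^2/z^2)/2$ for $z\ge x$, so $j_z(x)$ is convex in $z$. Jensen's inequality yields (7) with $z=\mathbb E[Z]$. Finally, $k_z\le1$ gives $h\le1$. ∎

**Theorem 3.** For every $K>0$ and every distribution $\mathcal D$ on $(0,\infty)$ with finite variance,
$$\Gamma_{\pi_h}\le\tfrac98L,\qquad\text{and hence}\qquad CR_{\pi_h}\le\tfrac98 .$$

*Proof.* Rescaling time by $\tau$ preserves ratios, so assume $\tau=1$ and $K=1/2$. Then $m=\int(x/2)\,d\nu$ and $L=\int(\psi(x)/x)\,d\nu$. By Theorem 2, we must show that $h\le\int g\,d\nu$, where
$$g(x)=\frac{9\psi(x)}{8x}-\frac x2=\begin{cases}\dfrac98-\dfrac x2,&x\le1,\\[2mm] \dfrac x{16}+\dfrac9{16x},&x\ge1.\end{cases}$$
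Take $z\le h\le1$ from Lemma 3. We will bound $g$ pointwise from below by an affine combination of $k_z$ and $j_z$. Note that $k_z(x)=1-x/(2z)$ for $x\le z$, and that $k_z(x)=j_z(x)/z=z/(2x)$ for $x\ge z$.

*Case 1: $z\le4/9$ or $z\le5h/7$.* Put $b=0.82$ and $p=h-bh^2$. Then $p\le1/(4b)<0.305$. We claim that $G=g-bk_z$ satisfies $G\ge p$ everywhere.

- For $x\le z$, we have $G(x)=9/8-b+x(b-z)/(2z)\ge0.305$, because $z\le5/7<b$.
- For $x\ge1$, we have $G(x)=x/16+(9-8bz)/(16x)$. If $z\le4/9$, the AM–GM inequality gives $G(x)\ge\frac18\sqrt{9-8bz}>0.308$. If $z\le5h/7$, then $bz/2\le0.293h$, so
$$G(x)-p\ge bh^2-\Big(1+\frac{0.293}{x}\Big)h+\frac{x^2+9}{16x}.$$
This quadratic in $h$ has nonpositive discriminant, because
$$0.205\,x(x^2+9)-(x+0.293)^2=(x-2.4)^2(0.205x-0.016)+0.0014x+0.006311>0.$$
- On $[z,1]$, the function $G(x)=9/8-x/2-bz/(2x)$ is concave, so the bounds at its two endpoints suffice.

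Integrating the claim and using (7), we get $\int g\,d\nu\ge p+bh^2=h$.

*Case 2: $z>4/9$ and $z>5h/7$.* Put $\omega=1-z\in[0,5/9)$ and
$$p=\frac18+\frac{3\omega}{10},\qquad H=\Big(1+\frac{5\omega}8\Big)k_z-\frac{5\omega}{8z}\,j_z .$$
We claim that $g-H\ge p$ everywhere.

- For $x\le z$, write $y=1-x/z$. Then $k_z=(1+y)/2$ and $j_z/z=(1+y+y^2)/2$. Substituting gives
$$g-H-p=\omega(5y-4)^2/80\ge0.$$
- For $x\ge1$, we have $H=z/(2x)$, so
$$g-H=\frac x{16}+\frac{1+8\omega}{16x}\ge\frac18\sqrt{1+8\omega}\ge p.$$
The last step is the inequality $1+8\omega\ge(1+2.4\omega)^2$, which holds for $0\le\omega\le5/9$.
- On $[z,1]$, the function $g-H=9/8-x/2-z/(2x)$ is concave, so the endpoints again suffice.

Let $r=h/z\in[1,7/5)$. Integrate the claim and use both inequalities in (7). Then apply $z(1-z)\le1/4$, followed by $17/40+r^2z^2\ge\sqrt{1.7}\,rz$:
$$\begin{aligned}\int g\,d\nu-h&\ge\frac{17}{40}-\frac{3z}{10}+r^2z^2-\frac58(1-z)\,r^2z^2(r-1)-rz\\&\ge rz\left[\sqrt{1.7}-1-\Big(\frac3{10r}+\frac{5r(r-1)}{32}\Big)\right].\end{aligned}$$
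The expression in parentheses is convex in $r$. It equals $0.3$ at $r=1$ and is less than $0.302$ at $r=7/5$. Since $\sqrt{1.7}>1.303$, the bracket is positive. This completes the proof. ∎

**Remark 1.** The bound also holds for almost-sure time averages. Under $\pi_h$, the ratio $J_n/t_n$ converges almost surely by the renewal reward theorem. Each frame costs at most $X^2/2+hX+K$, so $J_n/n$ is uniformly integrable and the limit is $m+h$. On the offline side, Lemma 2 holds on every sample path.

The randomized policy of [1] needs to know $\mu$, whereas $\pi_h$ appears to need all of $\mathcal D$. In fact no prior knowledge is required.

**Corollary 1.** There is a deterministic policy in $\Pi_{NB}$, depending only on $K$, whose cost is $m+h$ for every $\mathcal D$ with finite variance. Its competitive ratio is therefore at most $9/8$.

*Proof.* For $n\ge1$, let
$$v_n(s)=\frac{t_n}{n^2}\sum_{i=0}^{n-1}\sum_{l=i}^{n}(s-t_l+t_i)_+ .$$
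At packet $n$, use the threshold $h_n=\min\{v_n^{-1}(K),\tau\}$.

For each $s$, the ergodic theorem gives $v_n(s)\to v(s)$ almost surely. Indeed, extending the inner sum to infinity gives the upper bound. Truncating it at $l=i+N$ and then letting $N\to\infty$ gives the lower bound. All these functions are strictly increasing on $(0,\infty)$, and $h\le\tau$ by Lemma 3, so $h_n\to h$ almost surely.

By (6), the quantity $B_w(a_n,\delta_n)-w(a_n)$ lies between $0$ and $\mu|h_n-h|+v(|h_n-h|)$. Bounded convergence and Lemma 1 finish the proof. ∎

For Poisson arrivals, the same comparison gives a smaller constant.

**Theorem 4.** If $\mathcal D$ is exponential, then $CR_{\pi_h}<1.048$ for every $K$.

*Proof.* Let $u=\tau/\mu$. Then $\Gamma_{\pi_h}=\mu\sqrt{1+u^2}$ and $L=\mu(u+e^{-u})$. The derivative of their ratio has the sign of $1+u+u^2-e^u$. So the maximum is attained at the unique positive root of $e^u=1+u+u^2$, which exceeds $1.79$.

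At that root, the squared ratio equals $1+1/(y(y+2))$, where $y=u+1/u>2.348$. It is therefore less than $1.098<1.048^2$. ∎

Finally, we show that little room remains for improvement.

**Theorem 5.**

1. There are a two-point distribution $\mathcal D$ and a cost $K$ for which every $\pi\in\Pi_{NB}$ has $CR_\pi>1.1$.
2. There are a two-point distribution $\mathcal D$ and a cost $K$ for which every $\pi\in\Pi$ has $CR_\pi\ge345/329$.

*Proof.* See Appendix C. ∎

Since $345/329>1.048$, Poisson arrivals are not the hardest case for causal policies.

## V. Numerical Results

The table evaluates closed-form expressions; no simulation is involved. The column $\Gamma_{SR}$ is the cost of the randomized policy of [1], computed from the formula in its Appendix D. The last row is the limit $\varepsilon\to0$ of the first example in Appendix C below.

| Distribution | $K$ | $\Gamma_{SR}$ | $\Gamma_{\pi_h}$ | $L$ | $\Gamma_{\pi_h}/L$ | Bound (1) |
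|---|---|---|---|---|---|---|
| Exponential, mean 1 | 2 | 2.828 | 2.236 | 2.135 | 1.047 | 2 |
| Uniform on $[0,2]$ | 1/2 | 1.167 | 1.113 | 1.083 | 1.027 | 2 |
| 2 w.p. 2/3, 5 w.p. 1/3 | 6 | 3.833 | 3.833 | 3.595 | 1.066 | 2 |
| Bursty limit | 1/2 | 2.195 | 1.438 | 1.281 | 1.123 | $\infty$ |

The last row shows that the inequality $\Gamma_{\pi_h}\le\frac98L$ is within $0.003$ of the best possible one.

## VI. Conclusion

For renewal arrivals with finite variance, a single age threshold comes within $12.5\%$ of the offline optimum. It is exactly optimal among causal policies when the gaps are NBUE. The best distribution-free competitive ratio lies in $[1.1,\,1.125]$ for policies that decide on arrival, and in $[345/329,\,1.125]$ for all causal policies. The exact values remain open, as does the question of whether storing packets lowers the worst-case ratio.

## Appendix A: Proof of Theorem 1

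Choose $\Lambda$ with $\mu+\mathbb E[\min\{\Lambda,K/X\}]\le\Lambda$. Every large $\Lambda$ works, by dominated convergence. Let $\mathcal W$ be the set of concave, nondecreasing, $\Lambda$-Lipschitz functions $w:[0,\infty)\to[0,K]$ with $w(0)=0$. It is convex, and it is compact under locally uniform convergence. Define $\mathcal Tw(a)=\inf_\delta B_w(a,\delta)$.

*The map preserves $\mathcal W$.* Each $B_w(\cdot,\delta)$ is nonnegative, concave and nondecreasing, so the same is true of $\mathcal Tw$. Also $\mathcal Tw(a)\le B_w(a,0)=K$. Concavity gives $w(a+x)-w(x)\le a\min\{\Lambda,K/x\}$, and hence
$$\mathcal Tw(a)\le B_w(a,\infty)\le\Lambda a.$$
Thus $\mathcal Tw(0)=0$, and by concavity $\mathcal Tw$ is $\Lambda$-Lipschitz.

*The map is continuous.* We have
$$|\mathcal Tw-\mathcal Tw'|(a)\le\mathbb E\big[|w-w'|(a+X)\big]+\mathbb E\big[|w-w'|(X)\big].$$
Dominated convergence gives pointwise continuity, and the common Lipschitz bound makes the convergence locally uniform. By the Schauder–Tychonoff theorem, $\mathcal T$ has a fixed point $w$.

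*The infimum is attained.* Write
$$B_w(a,\delta)=a\,\mathbb E[\min\{X,\delta\}]+K-\mathbb E\big[K-w(a+X)+w(X);\,X\le\delta\big].$$
The last integrand is nonnegative, so the last expectation is nondecreasing and right-continuous in $\delta$. Hence $B_w(a,\cdot)$ is lower semicontinuous on the compact set $[0,\infty]$, and it has a smallest minimizer $\delta^*(a)$.

*Monotonicity and optimality.* For $\delta<\delta'$, the difference $B_w(a,\delta')-B_w(a,\delta)$ is nondecreasing in $a$. Therefore $\delta^*$ is nonincreasing, and in particular measurable. In (3), every summand is nonnegative for any policy, and every summand is zero under $\delta^*$. ∎

## Appendix B: Proof of the Converse in Theorem 2

If $\mathcal D$ is not NBUE, then $\mathbb E[\min\{X,\delta\}]<\mu\,\mathbb P(X\le\delta)$ for some $\delta\in(0,\infty)$. Choose $h>0$ in the support of $\mathcal D$ such that
$$\mathbb E[\min\{X,\delta\}]<\mu\,\mathbb P(h\le X\le\delta).$$
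The minimum of the support works if it is positive. Otherwise any sufficiently small positive point of the support works.

Set $K=v(h)$, so that $K\ge\mu h$, and let $w(a)=K-v(h-a)$. Since $w=K$ on $[h,\infty)$,
$$\begin{aligned}B_w(h,\delta)-w(h)&=h\,\mathbb E[\min\{X,\delta\}]-\mathbb E[w(X);X\le\delta]\\&\le h\big(\mathbb E[\min\{X,\delta\}]-\mu\,\mathbb P(h\le X\le\delta)\big)<0.\end{aligned}$$
By continuity, there are $\eta>0$ and an open interval $I\ni h$ on which $B_w(a,\delta)-w(a)\le-\eta$. Also $\mathbb P(X\in I)>0$, because $h$ is in the support.

Consider the policy that uses delay $\delta$ when $a_i\in I$ and follows $\pi_h$ otherwise. Fix $N$ with $\mathbb P(t_N\ge h)>0$. From any state, the backlog reaches $I\cup[h,\infty)$ within $N$ frames with probability at least $\mathbb P(t_N\ge h)$. From $[h,\infty)\setminus I$, it enters $I$ in one frame with probability $\mathbb P(X\in I)$.

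Hence the expected number of visits to $I$ grows linearly in the number of frames. Each visit contributes at most $-\eta$ to the sum in (3), and all other frames contribute zero. So this policy costs strictly less than $m+h$. ∎

## Appendix C: Proof of Theorem 5

### 1) Policies that decide on arrival

Let $K=1/2$. Let $X=5/2$ with probability $2\varepsilon/3$, and $X=\varepsilon$ otherwise. All limits below are as $\varepsilon\to0$. We have $\mu/\varepsilon\to8/3$ and $m\to25/32$. For $0<s<5/2$, with $u=2s/3$,
$$v(s)=\mu\sum_{n\ge0}\Big(1-\frac{2\varepsilon}3\Big)^n(s-n\varepsilon)_+\longrightarrow6\,(u-1+e^{-u})\le3u^2-u^3+\frac{u^4}4.$$
At $s=0.656$, the right side is below $0.4993$. So $h>0.656$ for small $\varepsilon$. By Theorem 2, the optimal cost in $\Pi_{NB}$ has limit inferior at least $25/32+0.656=5.749/4$.

For the offline cost, divide the gaps into i.i.d. *rounds*. A round is a maximal, possibly empty, run of short gaps together with the long gap that follows it. The total length $Y$ of the run converges, in distribution and in mean, to an exponential variable with mean $3/2$. The mean length of a round tends to $4$. Schedule each round as follows.

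- If $Y\le1/5$, make the whole round one cycle.
- Otherwise, make the long gap one cycle. Split the run into $k$ cycles whose lengths differ by at most $\varepsilon$, where $k$ is the positive integer nearest to $Y$.

A cycle of length $T$ costs $(1+T^2)/2$. So a round costs $29/8+Y+\xi(Y)$, up to an error whose mean tends to zero, where
$$\xi(y)=\begin{cases}3y/2+y^2/2,&y\le1/5,\\ (y-k)^2/(2k),&y>1/5.\end{cases}$$
The function $\xi$ is bounded and continuous almost everywhere. Moreover, $\int_0^1\xi=7/60$, and for $n\ge1$,
$$\int_n^{n+1}\xi=\frac1{24}\Big(\frac1{2n}+\frac1{2n+2}\Big)\le\frac1{32}.$$
The limiting density of $Y$ is at most $\frac23e^{-2n/3}$ on $[n,n+1]$. Therefore
$$\lim\mathbb E[\xi(Y)]\le\frac23\left(\frac7{60}+\frac1{32\,(e^{2/3}-1)}\right)<0.1 .$$
By the renewal reward theorem,
$$\limsup\Gamma_{OFF}\le\frac{29/8+3/2+0.1}{4}=\frac{5.225}4.$$
Since $5.749/5.225>1.1$, the claim holds for every sufficiently small $\varepsilon$.

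### 2) All causal policies

Let $K=6$. Let $X=2$ with probability $2/3$, and $X=5$ with probability $1/3$. Then $\mu=3$ and $m=11/6$. The mean residual life is $3-\delta$ for $\delta<2$ and $5-\delta$ for $2\le\delta<5$, so $\mathcal D$ is NBUE.

Since $v(2)=6$, the threshold is $h=2$. By Theorem 2, transmitting every packet is optimal in $\Pi$. It costs $\mu(m+h)=23/2$ per gap.

An offline schedule can instead pair off consecutive gaps of length $2$ within each maximal run of such gaps, and make each pair a single cycle. Each pair saves one transmission and adds $4$ to the age integral, for a net saving of $2$. The long-run number of pairs per gap is the probability that a gap occupies an even position in such a run, namely
$$\sum_{l\ge1}\frac13\Big(\frac23\Big)^{2l}=\frac4{15}.$$
So the offline cost per gap is at most $23/2-8/15=329/30$. Every causal policy therefore has ratio at least $(23/2)/(329/30)=345/329$. ∎
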